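# One random metric for all resistances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lyons, Pemantle and Peres, and in greater generality Lovász, showed that effective resistance is a lower bound on expected distance in a graph with random edge lengths. For a single pair of nodes, suitably dependent lengths bring the expected distance down to the resistance. The dependence is tailored to the pair, however, so one may hope for a much better bound when many pairs are considered together.

We show that for exponential lengths with unrestricted dependence, only an absolute constant can be gained. Every finite connected undirected network has one coupling of exponential edge lengths, with the edge resistances as means, in which *all* expected distances are within an absolute constant factor of the effective resistances. If the joint survival function must be log-concave, as in Lovász's theorem, we obtain a factor $O(\log n)$, where $n$ is the number of edges. In directed graphs the loss can be polynomial. The main tool is a constant-factor rounding theorem for undirected multicommodity flows with edge-dependent costs whose growth exponents are bounded away from 0 and 1.

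## 1 Introduction

Consider a finite connected undirected graph $G=(V,E)$ with $n\ge2$ edges, in which edge $e$ has resistance $w_e>0$ and a random length $W_e$ of mean $w_e$. Write $R(s,t)$ for the effective resistance and $d_W(s,t)$ for the distance. For independent exponential lengths, Lyons, Pemantle and Peres [17] proved that

$$\mathsf E\,d_W(s,t)\ge R(s,t).\tag{1}$$

Lovász [16] showed that it is enough for the joint survival function $\mathsf P(W\ge x)$ to be log-concave. He interpreted the right-hand side as the *energy* of a polyhedron, and obtained versions of (1) for directed graphs and for the average distance to a node. Albin, Clemens, Fernando and Poggi-Corradini [2] derived from his theorem a bound on the expected $p$-modulus.

For independent lengths, (1) can be far from the truth. If $s$ and $t$ are joined by $k$ disjoint paths of $k$ unit resistors, then the resistance is 1 and the expected distance is about $k$. Dependence changes this. By a classical construction of Meilijson and Nádas [18], the least value of $\mathsf E\,d_W(s,t)$ over all couplings of exponential lengths lies between $R(s,t)/2$ and $R(s,t)$. One draws a random path from the electric current and makes its edges short.

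This construction serves one pair of nodes. An edge can be very short only with small probability, and different pairs want to spend this probability on different events. Does their competition force a better lower bound, say for a weighted average of distances?

Our main result (Theorem 4) is that it does not, apart from an absolute constant $C$. *There is a coupling of exponential lengths with means $w_e$ such that*

$$\tfrac12R(s,t)\le \mathsf E\,d_W(s,t)\le C\,R(s,t)\qquad\text{for all } s,t\in V.$$

Theorem 5 gives the corresponding statement for marginals whose quantile functions satisfy two-sided power bounds. Two examples show where the phenomenon ends. In directed graphs the loss can be of order $|V|^{1/4}$, and in undirected graphs it is unbounded if edges of constant length are mixed with exponential ones. Our coupling need not have a log-concave joint survival function. We can enforce this property at the price of a factor $O(\log n)$ (Corollary 12).

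Duality turns the problem into one of *buy-at-bulk network design*, with many sources and sinks and a different cost function on each edge. For general concave costs, this problem has no constant-factor approximation under a standard complexity assumption [3]; see [7, 10] for bounds on its integrality gap. Constant factors are known for one sink and a common cost function [13], and for rent-or-buy costs [9, 14]. The costs that arise here have growth exponents bounded away from 0 and 1, and for all such costs we prove a constant-factor rounding theorem (Theorem 6).

## 2 Preliminaries: fractional paths and Steiner forests

All constants implied by $O(\cdot)$ are absolute. For $x\in\mathbb R_+^E$, we denote by $d_x$ the distance with edge lengths $x$. For a pair $p=(s_p,t_p)$ of nodes, $d_x(p)$ means $d_x(s_p,t_p)$.

A *fractional $s$–$t$ path* is a convex combination of incidence vectors of $s$–$t$ paths. Thomson's principle, in the form given in [16, Example 1], says that

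$$R(s,t)=\min_a\sum_e w_e\,a(e)^2,$$

where $a$ ranges over fractional $s$–$t$ paths.

Prescribe for each edge a nonnegative length distribution with finite mean and quantile function $\varphi_e$. Thus $\varphi_e(\xi)$ has this distribution when $\xi$ is uniform on $(0,1)$. A *coupling* is a random vector with these marginals. Put

$$M(s,t)=\min_a\sum_e\int_0^{a(e)}\varphi_e(u)\,du .$$

The following is the shortest path version of the bound in [18]; see also [5].

**Proposition 1** *For each pair $s,t$, the minimum of $\mathsf E\,d_W(s,t)$ over all couplings is $M(s,t)$.*

**Proof.** Given $W$, let $a(e)$ be the probability that $e$ lies on the shortest path, with ties broken by a fixed rule. The integral of $W_e$ over an event of probability $a(e)$ is at least $\int_0^{a(e)}\varphi_e$. This gives the lower bound.

Conversely, draw a path whose expected incidence vector is an optimal $a$. Choose $\xi_e$ uniformly from $(0,a(e))$ if $e$ is on the path, and from $(a(e),1)$ otherwise. With lengths $\varphi_e(\xi_e)$, the path has expected length $M(s,t)$. □

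For the exponential distribution with mean $w_e$ we have $\int_0^a\varphi_e=w_e\sum_{k\ge2}a^k/(k(k-1))$. So in this case

$$R(s,t)/2\le M(s,t)\le R(s,t).\tag{2}$$

We need two published results on Steiner forests. Fix positive lengths $\ell$. For a set $S$ of pairs, let $\mathrm{opt}(S)$ be the least length of an edge set connecting each pair in $S$. For $F\subseteq E$, let $d^F$ be the distance after the lengths in $F$ are changed to 0. A node set *separates* a pair if it contains exactly one of its nodes.

**Proposition 2** (Agrawal, Klein and Ravi [1]; Goemans and Williamson [12]) *For every set $S$ of pairs there are a laminar family of node sets $A$, each separating a pair in $S$, and numbers $y_A>0$, such that*

$$\sum_{A:\ e\text{ leaves }A}y_A\le\ell_e\quad(e\in E),\qquad \mathrm{opt}(S)\le2\sum_Ay_A .$$

**Proposition 3** (Gupta, Kumar, Pál and Roughgarden [14]; Fleischer, Könemann, Leonardi and Schäfer [9]) *One can assign to every set $S$ of pairs an edge set $F(S)$ connecting each pair in $S$, so that*

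$$\ell(F(S))+\sum_{p\in S}d^{F(S\setminus\{p\})}(p)=O(\mathrm{opt}(S)).$$

In the language of those papers, this is the existence of a constant-factor approximation with $O(1)$-strict cost shares. It applies also to lists with repetitions: use the underlying set, and note that a repeated pair contributes 0 to the sum.

## 3 One coupling for all pairs

**Theorem 4** *There is an absolute constant $C$ with the following property. For every finite connected undirected graph with resistances $w_e>0$, there is a random vector $W$ such that each $W_e$ is exponential with mean $w_e$, and*

$$\mathsf E\,d_W(s,t)\le C\,R(s,t)\qquad\text{for all }s,t\in V.$$

By Proposition 1 and (2), every such vector satisfies $\mathsf E\,d_W(s,t)\ge R(s,t)/2$.

We derive Theorem 4 from a statement about other marginals. For $0<\gamma\le1$, call a quantile function $\varphi:(0,1]\to(0,\infty)$ *$\gamma$-regular* if

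$$\lambda^\gamma\le\frac{\varphi(\lambda u)}{\varphi(u)}\le\lambda^{1/\gamma}\qquad(\lambda\ge1,\ 0<\lambda u\le1).\tag{3}$$

**Theorem 5** *Let the edges of a finite connected undirected graph have $\gamma$-regular quantile functions. Then there is a coupling $W$ such that $\mathsf E\,d_W(s,t)\le C_\gamma M(s,t)$ for all $s,t\in V$, where $C_\gamma$ depends only on $\gamma$.*

For example, if $\varphi_e(u)=w_eu^{b-1}$ with $b>1$, then $bM(s,t)$ is the nonlinear energy $\min_a\sum_ew_ea(e)^b$.

The combinatorial content of these theorems is the following rounding result. Take a finite list of pairs $p$, with repetitions allowed, and a fractional path $a_p$ for each. Set

$$X_e(u)=|\{p:\ a_p(e)>u\}|\qquad(0<u<1).$$

**Theorem 6** *Let $G$ be undirected and $0<\alpha\le1/2$. For each edge let $f_e:\mathbb R_+\to\mathbb R_+$ vanish exactly at 0 and satisfy*

$$\lambda^\alpha\le\frac{f_e(\lambda x)}{f_e(x)}\le\lambda^{1-\alpha}\qquad(x>0,\ \lambda\ge1).\tag{4}$$

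*Then one can choose a path for every pair in the list so that, if $x_e$ of these paths use $e$,*

$$\sum_ef_e(x_e)\le O(\alpha^{-2})\sum_e\int_0^1f_e(X_e(u))\,du .$$

If the $f_e$ are concave, the sum on the right is the Lovász extension of the cost. So the theorem bounds the integrality gap of the natural convex relaxation.

The proofs are in section 6. First we give two examples in which the competition between pairs does improve the lower bound.

**Example 1 Directed graphs.** Let $q$ be a prime. Take nodes $s_i$, $(i,a)$, $[j,b]$ and $t_j$, with all indices in $\mathbb F_q$, and arcs

$$s_i\to(i,a),\qquad (i,a)\to[j,a+ij],\qquad [j,b]\to t_j .$$

Give the arcs exponential lengths of mean 1, coupled in any way. There are exactly $q$ paths from $s_i$ to $t_j$, and they are arc-disjoint. So the energy of each such pair, called its congestion delay time in [16], is $3/q$. We claim that the average of $\mathsf E\,d_W(s_i,t_j)$ is at least $1/(50\sqrt q)$. The ratio is then at least a constant times $|V|^{1/4}$.

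The middle arcs form the incidence matrix $N$ between the non-vertical lines and the points of the affine plane. Two distinct lines share one point unless they are parallel, so $NN^{\mathsf T}$ has eigenvalues $q^2$ (once), $q$ and $0$. Hence the number of arcs from a set $X$ of lines to a set $Y$ of points is at most

$$|X||Y|/q+\sqrt{q|X||Y|}.$$

Let $u=1/(16\sqrt q)$. Let $X$ and $Y$ consist of the lines and points whose arc from a source, or to a sink, has length at most $u$. Then $\mathsf E(|X|+|Y|)\le q^{3/2}/8$. So with probability at least $3/4$ we have $|X|+|Y|\le q^{3/2}/2$. In this case there are at most $q^2/16+q^2/4<q^2/2$ arcs from $X$ to $Y$, and at least half of the pairs have distance more than $u$. The expected average distance is thus at least $3u/8$, which proves the claim.

**Example 2 Edges of constant length.** Constants and exponential variables both have log-concave survival functions. We show that for such marginals, the ratio of $\mathsf E\,d_W$ to $M$ cannot be bounded by an absolute constant, even in undirected graphs.

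Fix an integer $h\ge1$. Let $G_0$ be a connected $4h^2$-regular graph with $N$ nodes and girth greater than $h+1$. Let $G_1$ be a finite covering graph of $G_0$, say $k$-fold, with girth greater than $h|E(G_0)|$. (Such covers exist because free groups are residually finite.) Give the edges of $G_1$ length 1. For each node $v$ of $G_0$, add a terminal $z_v$, joined to the $k$ nodes above $v$ by exponential edges of mean $k$. If $vv'$ is an edge of $G_0$, then averaging the $k$ paths through its lifts shows that $M(z_v,z_{v'})\le3$.

Consider any coupling. Call a node of $G_1$ *cheap* if its terminal edge has length at most $h$, and let $Z$ be the number of cheap nodes. Then $\mathsf EZ\le hN$. Call an edge $vv'$ of $G_0$ *good* if $d_W(z_v,z_{v'})\le h$.

A path witnessing that $vv'$ is good projects to a walk of at most $h$ edges in $G_0$. By the girth condition, this walk uses $vv'$. So some lift of $vv'$ lies on a path in $G_1$ that has at most $h$ edges and joins two cheap nodes. Choose one such path for each good edge. By the girth of $G_1$, their union is a forest.

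If we add these paths one at a time, each either adds no edge or connects two cheap nodes that were not yet connected. So the union has at most $hZ$ edges. The expected number of good edges is therefore at most $h^2N=|E(G_0)|/2$. Hence $\mathsf E\,d_W(z_v,z_{v'})\ge h/2$ for some edge $vv'$.

## 4 Two lemmas on forests

In this section and the next we fix positive lengths $\ell$ and write $d=d_\ell$. The *components* of $F\subseteq E$ are those of the graph $(V,F)$, including single nodes. The *length* $\ell(Q)$ of a component is the total length of its edges.

A pair with small $d^F$ may have to pass through many components of $F$. Our first lemma replaces them by a single component.

**Lemma 7** *Every $F\subseteq E$ is contained in a set $\overline F\subseteq E$ with $\ell(\overline F)\le3\ell(F)$ and the following properties.*

*(a) For all nodes $s,t$ there are nodes $s',t'$ in one component of $\overline F$ with $d(s,s')+d(t,t')\le2d^F(s,t)$.*

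*(b) If two components of $F$ both have length at least their distance, then they lie in one component of $\overline F$.*

**Proof.** Contract the components of $F$. Call a path $Q_0,e_1,Q_1,\dots,e_k,Q_k$ in the contracted graph *balanced* if

$$\ell(e_1)+\dots+\ell(e_i)\le\ell(Q_0)+\dots+\ell(Q_{i-1})\qquad(1\le i\le k),$$

and the same holds for the reversed path. Apply Proposition 2 in the contracted graph to the pairs of ends of all balanced paths.

We claim that $\sum_A y_A\le\ell(F)$. Take a maximal set $A$ of the laminar family, and a balanced path that starts in $A$ and ends outside it. Let $Q_i$ be its first node outside $A$. Every set of the family that contains one of $Q_0,\dots,Q_{i-1}$ is a subset of $A$, so one of $e_1,\dots,e_i$ leaves it. The values $y$ of these sets thus sum to at most $\ell(Q_0)+\dots+\ell(Q_{i-1})$. Remove these sets and repeat. No remaining set contains any of $Q_0,\dots,Q_{i-1}$, so no component is charged twice. This proves the claim.

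Hence we can connect the ends of all balanced paths by adding length at most $2\ell(F)$. This defines $\overline F$. A shortest path between two components as in (b) is balanced, so (b) holds.

For (a), take a shortest path $Q_0,e_1,\dots,Q_k$ with $s\in Q_0$ and $t\in Q_k$. Choose $i\le j$ maximizing

$$\ell(Q_i)+\dots+\ell(Q_j)-\ell(e_{i+1})-\dots-\ell(e_j).$$

Shortening this subpath does not increase the expression, so the subpath is balanced. Thus $Q_i$ and $Q_j$ lie in one component of $\overline F$. Extending the subpath does not increase the expression either, so

$$\ell(Q_0)+\dots+\ell(Q_{i-1})\le\ell(e_1)+\dots+\ell(e_i).$$

It follows that $d(s,Q_i)\le2(\ell(e_1)+\dots+\ell(e_i))$. Similarly $d(t,Q_j)\le2(\ell(e_{j+1})+\dots+\ell(e_k))$, and (a) follows. □

The next lemma combines this with the sampling argument of [14].

**Lemma 8** *Given a list of pairs with fractional paths and a number $m\ge1$, put*

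$$B=\sum_e\ell_e\int_0^1\min\{1,X_e(u)/m\}\,du .$$

*There is a set $F\subseteq E$, and for each pair $p$ there are nodes $s'_p,t'_p$ in one component of $F$, such that*

$$\ell(F)+\frac1m\sum_p\bigl(d(s_p,s'_p)+d(t_p,t'_p)\bigr)=O(B).$$

*If $m=1$, we may take $s'_p=s_p$ and $t'_p=t_p$.*

**Proof.** Put each pair into $S$ independently with probability $1/m$. If a node set separates a pair in $S$, the numbers $\max_{p\in S}a_p(e)$ sum to at least 1 over the edges leaving it. So Proposition 2 gives

$$\mathrm{opt}(S)\le2\sum_e\ell_e\max_{p\in S}a_p(e).$$

The maximum exceeds $u$ with probability at most $\min\{1,X_e(u)/m\}$, and hence $\mathsf E\,\mathrm{opt}(S)\le2B$.

Take $F(S)$ from Proposition 3. We always have $d^{F(S)}(p)\le d^{F(S\setminus\{p\})}(p)$, and the right-hand side is independent of the event $p\in S$. Therefore

$$\mathsf E\Bigl(\ell(F(S))+\frac1m\sum_pd^{F(S)}(p)\Bigr)\le\mathsf E\Bigl(\ell(F(S))+\sum_{p\in S}d^{F(S\setminus\{p\})}(p)\Bigr)=O(B).$$

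Fix an outcome for which the quantity on the left is at most its expectation, and apply Lemma 7(a) to $F(S)$. If $m=1$, then $F(S)$ already connects all pairs. □

## 5 A routing lemma

We want to route pairs that are connected by a short forest. Routing along the forest may make long detours, while shortest paths may use too many different edges. The upper bound in (4) lets us avoid both losses.

Put $\psi(0)=0$ and $\psi(y)=\max\{1,y^{1-\alpha}\}$ for $y>0$. This function is nondecreasing and subadditive, and

$$\psi(y)\le\kappa^{-\alpha}(\kappa+y)\qquad(\kappa\ge1).\tag{5}$$

Regard each edge $e$ as a segment of length $\ell_e$, so that $G$ becomes a metric space. A *routing* of a finite list of weighted pairs of points joins each pair by a curve. The *load* of a point is the total weight of the curves through it. The *cost* of the routing is the integral of $\psi(\text{load})$ with respect to length.

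When routings are superposed or concatenated, the cost is at most the sum of their costs. A curve joining two nodes contains a path of $G$ between them. So a routing of pairs of nodes can be replaced by paths at no extra cost.

We start with one distance scale, using the ball growing method of Awerbuch [4].

**Lemma 9** *Let $Z$ be a finite set of points. Pairs from $Z$ of total weight $D$, each at distance at most $r$, can be routed at cost $O(1/\alpha)\,r(|Z|+D)$.*

**Proof.** View the pairs as the edges of an auxiliary graph on $Z$, and realize each by a curve of length at most $r$. Let $B_i$ be the ball of radius $i$ about some point in this graph. Let $h\ge0$ be the first index with $|B_{h+1}|\le2|B_h|$. Route all pairs with an end in $B_h$ along a breadth-first search tree of $B_{h+1}$, and let $D'$ be their total weight.

Let $1\le i\le h+1$ and $\kappa=2^{h+1-i}$. There are at most $|B_i|\le2|B_h|/\kappa$ tree edges between depths $i-1$ and $i$, and their total load is at most $2D'$. By (5), they cost at most $2r\kappa^{-\alpha}(|B_h|+D')$. The sum over $i$ is $O(1/\alpha)\,r(|B_h|+D')$. Now delete $B_h$ and the routed pairs, and repeat. □

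To use this at every scale, we need sets $Z$ for which the terms $r|Z|$ have a small sum. We charge them to the decrease in length of a shrinking tree. Charging of this kind comes from the theory of light spanners [6, 15].

Let $T_0$ be a tree in $G$. An *extension* $\Gamma$ of $T_0$ is obtained by repeatedly attaching a new segment, called a *chord*, between two existing points. We map $\Gamma$ to $G$ as it is built. The map is the identity on $T_0$, and it sends each chord at constant speed along a shortest curve between the images of its ends. We require the chord to be at least as long as this curve. For $x,y\in\Gamma$, let $d(x,y)$ denote the distance between their images. It is at most their distance $d_\Gamma(x,y)$ within $\Gamma$.

**Lemma 10** *Let $T_0$ have length $L$, and put $r_k=10^k$ for $k\in\mathbb Z$. There are an extension $\Gamma$ of length at most $13L$ and finite sets $Z_k\subseteq\Gamma$ with $\sum_kr_k|Z_k|\le108L$ such that the following holds. If $x,y$ are nodes of $T_0$ with $d(x,y)\le r_k$, then either $d_\Gamma(x,y)\le17r_k$, or both $x$ and $y$ are within $d_\Gamma$-distance $15r_k$ of $Z_k$.*

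**Proof.** We go through the scales in increasing order, starting with an $r_k$ smaller than every edge length. At the beginning of the stage for $r=r_k$, we have a tree $T\subseteq\Gamma$ such that every point of $T_0$ is within $d_\Gamma$-distance $r$ of $T$. Initially $T=\Gamma=T_0$. For scales that are not processed we put $Z_k=\emptyset$.

If $T$ has diameter at most $2r$ in its own metric, we stop. Any two points of $T_0$ are then within $d_\Gamma$-distance $4r$, which settles this scale and all larger ones. Otherwise we take three steps.

*Pruning.* Let $T'$ be the set of midpoints of paths of length $2r$ in $T$. It is a subtree with at least two leaves, and every point of $T$ is within distance $r$ of it along $T$. At every leaf of $T'$ a path of length $r$ has been removed, and these paths are disjoint. So the set $Y_0$ of leaves and branch points of $T'$ satisfies

$$r|Y_0|\le2(\ell(T)-\ell(T')).$$

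*Adding chords.* Start with $Y=Y_0$. Call a point of $T'$ *free* if its distance along $T'$ from the current set $Y$ exceeds $13r$. As long as there are free points $y,z$ with $d(y,z)\le12r$ and $d_{T'}(y,z)>13r$, join them by a chord of length $12r$ and add both to $Y$. The added points are more than $13r$ apart along $T'$, so this ends, say after $c$ chords. From then on,

$$y,z\text{ free and }d(y,z)\le12r\quad\Longrightarrow\quad d_{T'}(y,z)\le13r.\tag{6}$$

The set $Y$ cuts $T'$ into $|Y|-1$ segments. Those of length at most $13r$ have both ends in $Y_0$, while the new chords form a matching on $Y\setminus Y_0$. So the short segments and the new chords together form a forest on $Y$. Extend it to a spanning tree using further segments. Exactly $c$ segments are left out, each longer than $13r$.

Delete an open interval of length $13r$ from each of these $c$ segments. What remains of $T'$, together with the new chords, is a tree $T''$ of length $\ell(T')-cr$. (Nothing is deleted from $\Gamma$.) Since $|Y|=|Y_0|+2c$, we get

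$$r|Y|\le2(\ell(T)-\ell(T'')).\tag{7}$$

Every point of $T_0$ is within $d_\Gamma$-distance $r+r+6.5r<10r$ of $T''$. So $T''$ can serve as $T$ in the next stage.

*Choosing $Z_k$.* Let $N$ consist of the points of $T'$ whose distance along $T'$ from $Y$ is one of $0,r,\dots,13r$. Then $|N|\le27|Y|$, and every point of $T'$ that is not free is within distance $r$ of $N$ along $T'$. For each $z\in N$, choose a free point $z^*$ with $d(z,z^*)\le6r$, if there is one. Let $Z_k$ consist of $N$ and the chosen points. Thus $|Z_k|\le54|Y|$.

Now suppose that $d(x,y)\le r$. Take $x',y'\in T'$ within $d_\Gamma$-distance $2r$ of $x$ and $y$, respectively, so that $d(x',y')\le5r$. If both are free, then (6) gives $d_\Gamma(x,y)\le17r$. If neither is free, then $x$ and $y$ are within $d_\Gamma$-distance $3r$ of $N$.

Finally, suppose that $x'$ is free and $y'$ is not. Take $z\in N$ with $d_{T'}(y',z)\le r$. Then $d(x',z)\le6r$, so $z^*$ exists and $d(x',z^*)\le12r$. By (6) we have $d_\Gamma(x,z^*)\le15r$, while $d_\Gamma(y,z)\le3r$.

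The length of $T$ never increases, so the process stops. The chords of a stage have total length at most $12(\ell(T)-\ell(T''))$. Summing this bound and (7) over the stages gives the two estimates. □

**Lemma 11** *Let $F\subseteq E$. Suppose we are given pairs of nodes $p$ with weights $D_p$, each pair lying in one component of $F$. Then they can be routed at cost*

$$O(1/\alpha)\Bigl(\ell(F)+\sum_pD_p\,d(p)\Bigr).$$

**Proof.** By subadditivity, we may treat each component separately. Apply Lemma 10 to a spanning tree of it, of length $L$. Pairs with equal ends need no route. A pair with $r_{k-1}<d(p)\le r_k$ can be joined using curves in $\Gamma$ of total length at most $30r_k$, and at most one jump between two points of $Z_k$ at $d$-distance at most $31r_k$.

Since $\psi(y)\le1+y$, the images of all the curves in $\Gamma$ cost at most $13L+300\sum_pD_pd(p)$. Route the jumps of each scale by Lemma 9. Their total cost is

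$$O(1/\alpha)\Bigl(\sum_kr_k|Z_k|+\sum_pD_pd(p)\Bigr),$$

and the first sum is $O(L)$. □

## 6 Rounding and coupling: proofs

### 6.1 Proof of Theorem 6

By (4), each $f_e$ is increasing and $f_e(x)/x$ is decreasing, so $f_e$ is subadditive. As in work on the single-sink problem [11, 14], we use a geometric sequence of load levels. For $j\ge0$ let $\ell^j_e=f_e(2^j)$, and let $d_j$ be the corresponding distance. Note that $d_j\le d_{j+1}$. Put

$$B_j=\sum_e\int_0^1f_e(2^j)\min\{1,2^{-j}X_e(u)\}\,du .$$

For $X>0$, (4) gives

$$f_e(2^j)\min\{1,X/2^j\}\le f_e(X)\min\{2^j/X,\ X/2^j\}^\alpha .$$

Hence

$$\sum_jB_j\le O(1/\alpha)\sum_e\int_0^1f_e(X_e(u))\,du.\tag{8}$$

Apply Lemma 8 with lengths $\ell^j$ and $m=2^j$. We get a set $F_j$ and, for each $p$, nodes $s_p^j,t_p^j$ in one component of it. Writing $\rho_j(p)=d_j(s_p,s_p^j)+d_j(t_p,t_p^j)$, we have $\rho_0(p)=0$ and

$$\ell^j(F_j)+2^{-j}\sum_p\rho_j(p)=O(B_j).$$

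Let $F_j^+$ be the set obtained from $F_j\cup F_{j+1}$ by Lemma 7, with lengths $\ell^j$. Put $\sigma_j(p)=\rho_j(p)+\rho_{j+1}(p)$. Then

$$\ell^j(F_j^+)+2^{-j}\sum_p\sigma_j(p)=O(B_j+B_{j+1}).\tag{9}$$

Fix a pair $p=(s,t)$ and drop it from the notation. Since $B_j\to0$ and $\ell^j\ge\ell^0>0$, the set $F_j$ is empty for large $j$. Then $s^j=t^j$, and so $d_j(s,t)\le\rho_j$. Thus there is a first index $J$ with $d_J(s,t)\le2\sigma_J$. We route the pair through the nodes

$$s=s^0,\ s^1,\ \dots,\ s^J,\ t^J,\ \dots,\ t^1,\ t^0=t.$$

For $j<J$, assign the steps $(s^j,s^{j+1})$ and $(t^j,t^{j+1})$ to level $j$. Assign the step $(s^J,t^J)$ to level $J$.

Let $j<J$. The two steps of level $j$ have total $d_j$-length at most $\sigma_j$. Moreover, both $d_j(s^j,t^j)$ and $d_j(s^{j+1},t^{j+1})$ are at least $d_j(s,t)-\sigma_j>\sigma_j$. So the components of $F_j\cup F_{j+1}$ containing $\{s^j,t^j\}$ and $\{s^{j+1},t^{j+1}\}$ have $\ell^j$-length more than $\sigma_j$, and their distance is at most $\sigma_j$. By Lemma 7(b), all four nodes lie in one component of $F_j^+$.

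The step of level $J$ lies in one component of $F_J^+$, and its $d_J$-length is at most $3\sigma_J$.

Now collect the steps of level $j$ from all pairs, give each weight $2^{-j}$, and apply Lemma 11 to $F_j^+$ with lengths $\ell^j$. Suppose that $x_e^j$ of the resulting paths use $e$. By (4) and (9),

$$\sum_ef_e(x_e^j)\le\sum_e\ell_e^j\,\psi(2^{-j}x_e^j)\le O(1/\alpha)(B_j+B_{j+1}).$$

Concatenate the paths belonging to each pair and erase cycles. Subadditivity and (8) complete the proof. □

### 6.2 Proof of Theorem 5

Extend $\varphi_e$ by putting $\varphi_e(u)=u\varphi_e(1)$ for $u>1$. Then (3) holds for all $u>0$. Let $p$ range over the pairs of distinct nodes, and let $a_p$ attain $M(p)$. Choose an integer $I\ge1$ such that $\sum_e\varphi_e(2^{-I})\le\min_pM(p)$. For $U\in\{1,1/2,\dots,2^{-I}\}^E$, write $\varphi(U)=(\varphi_e(U_e))_{e\in E}$.

It suffices to find a random $U$ such that

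$$\mathsf P(U_e=2^{-i})\le A2^{-i}\quad\text{and}\quad\mathsf E\,d_{\varphi(U)}(p)\le A\,M(p)\tag{10}$$

for all $e,i,p$, where $A\ge1$ depends only on $\gamma$. Indeed, (10) implies $\mathsf P(U_e\le u)\le2Au$. Given that $U_e=u$, choose $\xi_e$ uniformly between $\mathsf P(U_e<u)$ and $\mathsf P(U_e\le u)$. Then $\xi_e$ is uniform on $(0,1)$ and $\xi_e\le2AU_e$. So $W_e=\varphi_e(\xi_e)$ has the prescribed distribution, and $W_e\le(2A)^{1/\gamma}\varphi_e(U_e)$.

We obtain $U$ from the minimax theorem, much as Räcke [19] obtains random trees. By that theorem, (10) follows if for all nonnegative multipliers $\mu_{e,i}$ and $D_p$ there is a deterministic $U$ with

$$\sum_{e,i:\ U_e=2^{-i}}2^i\mu_{e,i}+\sum_pD_p\,d_{\varphi(U)}(p)\le A\Sigma,\tag{11}$$

where $\Sigma=\sum_{e,i}\mu_{e,i}+\sum_pD_pM(p)$. By continuity and homogeneity, we may assume that the multipliers are positive integers.

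The key step is to smooth the prices $\mu_{e,i}$ so that the resulting costs satisfy (4). Let $g(z)=\min\{z^{-1/2},z^{-2}\}$, and define

$$\Lambda_e(u)=\sum_i2^i\mu_{e,i}\,g(2^iu),\qquad f_e(x)=\inf_{u>0}\bigl(x\varphi_e(u)+\Lambda_e(u)\bigr).$$

Then

$$\int_0^\infty\Lambda_e(u)\,du=3\sum_i\mu_{e,i},\qquad \lambda^{-2}\le\frac{\Lambda_e(\lambda u)}{\Lambda_e(u)}\le\lambda^{-1/2}\quad(\lambda\ge1).$$

We have $f_e(0)=0$, and for $x>0$ the infimum is attained and positive.

Put $\alpha=\gamma/(2+\gamma)$, let $u$ be optimal for $x$, and let $\lambda\ge1$. Replacing $u$ by $u\lambda^{-1/(2+\gamma)}$ shows that $f_e(\lambda x)\le\lambda^{1-\alpha}f_e(x)$. Replacing it by $u\lambda^{2\alpha}$ shows that $f_e(x/\lambda)\le\lambda^{-\alpha}f_e(x)$. Thus (4) holds.

Apply Theorem 6 to the list containing $D_p$ copies of each pair $p$. To bound $f_e(X_e(u))$, use the same number $u$ in the infimum:

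$$\sum_e\int_0^1f_e(X_e(u))\,du\le\sum_e\int_0^1\bigl(X_e(u)\varphi_e(u)+\Lambda_e(u)\bigr)du\le\sum_pD_pM(p)+3\sum_{e,i}\mu_{e,i}.$$

So we get paths whose loads satisfy $\sum_ef_e(x_e)\le O(\alpha^{-2})\Sigma$.

If $x_e=0$, put $U_e=1$. Otherwise let $u_e$ attain $f_e(x_e)$. Let $U_e$ be the largest of $1,1/2,\dots,2^{-I}$ that is at most $u_e$, or $2^{-I}$ if there is none. Then $\varphi_e(U_e)\le\varphi_e(u_e)+\varphi_e(2^{-I})$. Measuring distances along the chosen paths gives

$$\sum_pD_p\,d_{\varphi(U)}(p)\le\sum_{e:\ x_e>0}x_e\varphi_e(u_e)+\sum_pD_pM(p).$$

If $U_e=2^{-i}$ with $i\ge1$, then $2^iu_e<2$, and hence $2^i\mu_{e,i}\le4\Lambda_e(u_e)$. The terms with $i=0$ sum to at most $\sum_e\mu_{e,0}$. So the left-hand side of (11) is at most

$$\Sigma+4\sum_ef_e(x_e)=O(\alpha^{-2})\Sigma,$$

as required. □

### 6.3 Proof of Theorem 4

Apply Theorem 5 with $\varphi_e(u)=w_eu$. Here $\gamma=1$ and $M=R/2$. We get uniform variables $\xi_e$ such that the lengths $w\xi=(w_e\xi_e)$ satisfy

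$$\mathsf E\,d_{w\xi}(s,t)=O(R(s,t))\qquad\text{for all }s,t.\tag{12}$$

Let $Z$ be independent of $\xi$, with density $ze^{-z}$ on $(0,\infty)$, and put $W_e=Zw_e\xi_e$. Then

$$\mathsf P(Z\xi_e>x)=\int_x^\infty(z-x)e^{-z}\,dz=e^{-x},$$

so $W_e$ is exponential with mean $w_e$. Finally, $\mathsf E\,d_W=2\,\mathsf E\,d_{w\xi}$. □

## 7 Applications

We first return to the hypothesis of [16]. The construction below is the standard Poisson representation of min-stable vectors [8].

**Corollary 12** *Every finite connected undirected network with $n\ge2$ edges has exponential lengths $W_e$, with means $w_e$ and a log-concave joint survival function, such that*

$$R(s,t)\le\mathsf E\,d_W(s,t)\le O(\log n)\,R(s,t)\qquad\text{for all }s,t\in V.$$

**Proof.** The optimal fractional path $a$ has total weight at least 1 on every $s$–$t$ cut. So the edges with $a(e)\ge1/n$ connect $s$ to $t$, and hence $d_w(s,t)\le n^2R(s,t)$.

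Take $\xi$ from (12). Let $\eta=\xi$ if all entries of $\xi$ are at least $n^{-3}$, and let $\eta$ be the all-1 vector otherwise. The second case has probability at most $n^{-2}$, so (12) holds for $\eta$ as well. Moreover, $\theta_e=\mathsf E(1/\eta_e)\le1+3\ln n$.

Let $\tau_1<\tau_2<\dots$ be a Poisson process of rate 1, and let $\eta^1,\eta^2,\dots$ be copies of $\eta$, independent of each other and of the process. Put $W_e=\theta_ew_e\min_k\tau_k\eta_e^k$. For $x\ge0$,

$$\mathsf P(W\ge x)=\exp\Bigl(-\mathsf E\max_e\frac{x_e}{\theta_ew_e\eta_e}\Bigr).$$

This function is log-concave, and the marginals are exponential with means $w_e$. The upper bound follows from $W_e\le(1+3\ln n)\tau_1w_e\eta_e^1$. The lower bound is Lovász's theorem. □

Next let all means be 1, and let $\pi$ be the stationary distribution of the random walk on $G$. Let $H(\pi,t)$ be the mean time to hit $t$ from a node drawn from $\pi$. Let $H(t,\pi)$ be the mean time to hit such a node from $t$. Under log-concavity, Corollary 13 of [16] bounds the expected average distance to $t$ from below by $H(\pi,t)/(2n)$. The commute time identity gives

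$$2n\sum_s\pi_sR(s,t)=H(\pi,t)+H(t,\pi).$$

So Theorem 4 and (2) determine the best possible bound for exponential lengths with unrestricted dependence, up to a constant factor.

**Corollary 13** *In a finite connected undirected graph, every coupling of exponential lengths of mean 1 satisfies*

$$\mathsf E\sum_s\pi_s\,d_W(s,t)\ge\frac{H(\pi,t)+H(t,\pi)}{4n}\qquad(t\in V).$$

*One coupling attains this bound, up to an absolute constant factor, for all $t$ at once.*

## 8 Concluding remarks

We do not know whether the logarithm in Corollary 12 is needed. It enters only when log-concavity is imposed, so by Theorem 4 an unbounded lower bound would have to use more than the marginal distributions.

The inequality of Lyons, Pemantle and Peres has a blocking dual, which bounds the expected minimum cut from below by the effective conductance. It is natural to ask whether one coupling of exponential capacities makes this bound tight, up to a constant, for all pairs. Our proof relies on concatenating paths and does not answer this question.
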